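# Beyond the Wreath Product: All Symmetries of Hierarchical Models via Top-Down Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical log-linear models describe discrete data through factors and their interactions. It has been unknown how far a model determines its own factors. Sei, Aoki and Takemura (2009) computed the group of cell permutations preserving a model when the numbers of levels are generic, and left the general case open. We solve it for every interaction structure and all numbers of levels. Once inseparable factors are merged, isomorphic models differ only in the names of their factors. Every symmetry is a product of *gates*, which permute factors and levels inside one slice of the table, and an explicit test says which gates occur. The proof adapts the top-down identification strategy of Kong et al. (2025). It also settles the conjectures of Arquette and Bulutoglu (2016) on orthogonal arrays. Finally, for hierarchical models and discrete Bayesian networks, we determine exactly which latent variables are identified by minimality from one generic distribution under arbitrary injective mixing.

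## 1 Introduction

Hierarchical models underlie contingency table analysis, Markov random fields and factorial design. Each is a family of distributions on a finite set of cells, written in coordinates called factors. The coordinates are often not given. A learner who recovers the components of a mixture obtains the cells and their probabilities, but not their arrangement into a table.

The resulting ambiguity is the *group of invariance*: the cell permutations that preserve the model (Aoki & Takemura, 2008). Sei et al. (2009) showed that it is a generalized wreath product under two assumptions. The maximal marginal tables must have pairwise different sizes, and at most one factor may be binary. They suggested that, under mild regularity conditions, the general answer only adds permutations of factors with equally many levels. Their assumptions exclude the Ising and Potts models on every graph with at least two edges.

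This leaves two questions. *What are all the isomorphisms between hierarchical models?* And *which factors can be recovered from unlabeled cell probabilities?*

Our approach comes from Kong et al. (2025), who study continuous concepts in text-to-image models. They single out a concept as the only common parent of some selection variables, and they compare models by minimality. Their argument runs from the top down: dimension counts locate the first level, and each identified level becomes the conditioning variable for the next. Observed text starts their recursion. We have no such auxiliary variable, but we show that **the model singles out its own top level**. That level is read from the leading eigenspaces of the entrywise square of the projection onto the model. Conditioning on it gives a smaller problem of the same kind.

This answers the first question with no restriction on levels (Theorem 4.1) and the second with a necessary and sufficient condition (Theorem 4.4). The group suggested by Sei et al. can be too small even when every factor has many levels. For models with at most one binary factor, we determine exactly when it is correct (Corollary 5.1).

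## 2 Related Work

**Symmetries of hierarchical models.** To our knowledge, Theorem 1 of Sei et al. (2009) is the strongest earlier result for general interaction structures. For models containing all interactions up to order $t$, Arquette & Bulutoglu (2016) treat binary factors with $t\le2$ and conjecture the remaining cases. The binary case $t=2$ also corresponds to the symmetries of the cut polytope (Deza et al., 1991). These uniform models are related to subschemes of Hamming schemes (Muzychuk, 1992). Entrywise products of projections are a standard tool for association schemes (Delsarte, 1973), and our use of small supports follows shortening in coding theory.

**Discrete latent variables.** Kivva et al. (2021) and Zhang et al. (2026) recover discrete factors from one distribution by assuming a sparse measurement graph. We place no structure on the mixing and use minimality of the latent model instead. Cotler et al. (2019) ask the analogous question for the spectrum of a quantum Hamiltonian.

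**Continuous latent variables.** With several environments, variables can be identified up to mixing with their *surrounding* parents (Varıcı et al., 2023; Ng et al., 2026). We find the same obstruction for discrete variables in a single environment. From Kong et al. (2025) we take the strategy described above. None of their theorems is used.

## 3 Discrete Models as Systems of Interaction Spaces

**Notations.** Let $V$ be a finite set of factors. Factor $i$ takes values in $X_i=\mathbb Z/q_i$, with $q_i\ge2$. Put $X_S=\prod_{i\in S}X_i$ and $X=X_V$, and let $V_2$ be the set of binary factors.

Let $A_S$ be the algebra of real functions of $x_S$. Let $N_S$ be the span of the products $\prod_{i\in S}f_i(x_i)$ in which each $f_i$ sums to zero. Then $\mathbb R^X=\bigoplus_SN_S$, an orthogonal sum. For $S\subseteq V_2$, the space $N_S$ is spanned by $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. A bijection $g$ acts on functions by $gf=f\circ g^{-1}$. The indicator of a point $a$ is $\delta_a$.

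**Hierarchical models and selection.** A *complex* $\Delta$ is a possibly empty family of subsets of $V$, called faces, that is closed under taking subsets. Maximal faces are *facets*. Put
$$L(\Delta)=\bigoplus_{S\in\Delta}N_S=\sum_{F\text{ facet}}A_F .$$
For $\Delta\ne\varnothing$, the hierarchical model consists of the positive distributions $p$ with $\log p\in L(\Delta)$. Such laws arise from independent factors by conditioning on one selection variable for each facet $F$, with parent set $F$ (Lauritzen, 1999).

**Systems and isomorphisms.** A *system* is a finite indexed family $\mathcal D=(\Delta_\alpha)$ of complexes. A hierarchical model is a system with one member. An *isomorphism* $\mathcal D\to\mathcal D'$ is a bijection $g:X\to X'$ with $gL(\Delta_\alpha)=L(\Delta'_\alpha)$ for all $\alpha$. The two sides may have different numbers of factors. The group of invariance $G=G(\mathcal D)$ consists of the isomorphisms $\mathcal D\to\mathcal D$.

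A factor $j$ *covers* $i\ne j$ if $i\in S\in\Delta_\alpha$ always implies $S\cup\{j\}\in\Delta_\alpha$. Two factors that cover each other lie in the same facets, so merging them changes no $L(\Delta_\alpha)$. We therefore consider *reduced* systems, which have no such pair. The *boundary* at $j$ is
$$\partial_j\Delta=\{R\in\Delta:R\cup\{j\}\notin\Delta\},\qquad \partial_j=\bigcup_\alpha\partial_j\Delta_\alpha .$$
Thus $j$ covers $i$ exactly when no member of $\partial_j$ contains $i$.

**Gates.** A *relabeling* permutes factors with equally many levels and permutes the levels of each factor. A *flip* is a translation $x\mapsto x+v$ with $v$ supported on $V_2$. For $T\subseteq V$, $a\in X_T$ and a relabeling $h$ of $X_{V\setminus T}$, the *gate* $(T,a,h)$ applies $h$ on the slice $x_T=a$ and fixes all other cells. Relabelings are the gates with $T=\varnothing$.

**Connections to Bayesian networks.** The model of a DAG consists of the positive distributions $\prod_ip(x_i\mid x_{\mathrm{pa}(i)})$. DAGs with the same model are *Markov equivalent*. Write $\mathrm{fam}(i)=\mathrm{pa}(i)\cup\{i\}$.

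We attach a system to a DAG as follows. Put $U_0=\varnothing$. Given $U_{k-1}\ne V$, start with all subsets of $U_{k-1}$ and visit the other vertices in topological order. Whenever $\mathrm{pa}(i)$ is already a face, add $\mathrm{fam}(i)$ and its subsets. Call the result $\Delta_k$ and its vertex set $U_k$. The sets $U_k$ are closed under taking parents and increase strictly until they reach $V$. Lemma A.8 shows that the system $(\Delta_k)$ has the same isomorphisms as the model.

## 4 Symmetries and Identifiable Factors under Minimality

**Theorem 4.1 (Classification of Isomorphisms).** *Let $\mathcal D$ and $\mathcal D'$ be reduced systems.*

*(a) Every isomorphism $\mathcal D\to\mathcal D'$ has the form $\pi\circ k$. Here $k\in G(\mathcal D)$, and $\pi$ is induced by a bijection $V\to V'$ that preserves numbers of levels and maps each $\Delta_\alpha$ onto $\Delta'_\alpha$.*

*(b) $G(\mathcal D)$ is generated by the gates it contains.*

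*(c) A gate $(T,a,h)$ lies in $G(\mathcal D)$ if and only if the following hold for each $\alpha$.*

- *The factor permutation of $h$ preserves $\{R\subseteq V\setminus T:R\cup T\in\Delta_\alpha\}$.*
- *For every other face $R\subseteq V\setminus T$ of $\Delta_\alpha$, the map $h$ leaves unchanged the nonbinary coordinates in $R$ and the parity $\chi_{R\cap V_2}$.*

**Proof sketch for Theorem 4.1.** 1) The entrywise square of the projection onto $L(\Delta)$ acts on each $N_S$ by a scalar, which cannot increase as $S$ grows. Its leading eigenspaces identify top-level blocks. 2) Freezing these blocks gives an isomorphism of smaller systems, which proves (a) by induction. 3) A rigidity argument on one block lets us multiply any symmetry by gates until it leaves some coordinate unchanged. Conditioning on that coordinate proves (b) by induction. Full proofs are in Appendix A.

We now turn to identification. Let $M$ be a reduced hierarchical model or Bayesian network, and let $x\sim p\in M$. We observe the law of $\varphi(x)$ for an unknown injective map $\varphi$. A *competitor* is a bijection $g:X\to X'$ together with a reduced model $M'$ of the same kind such that $gp\in M'$ and
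$$\dim M'\le\dim M .$$

**Definition 4.2 (Component-wise Identifiability).** Factor $i$ is *identified* at $p$ if, for every competitor, some coordinate of $g(x)$ is an invertible function of $x_i$.

**Condition 4.3 (Separation at $i$).** For every $j\ne i$:

1. **Nonbinary case.** If $q_i\ge3$, then $j$ does not cover $i$.
2. **Binary case.** If $q_i=2$, then $\{i\}$ is a symmetric difference of sets $R\cap V_2$ with $R\in\partial_j$.

**Interpreting Condition 4.3.** For a hierarchical model, the nonbinary case says that the facets containing $i$ intersect in $\{i\}$. This is the sparse connectivity condition of Kong et al. (2025). For a Bayesian network, it says that $i$ has no surrounding parent in any Markov equivalent DAG (Lemma A.9). Here a parent of $i$ is *surrounding* if it is also a parent of every child of $i$. Binary factors need more, because two flips can cancel inside an interaction.

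**Theorem 4.4 (Identification from One Distribution).** *For almost every $p\in M$:*

*(a) every competitor's model equals $M$ after renaming factors;*

*(b) factor $i$ is identified if and only if Condition 4.3 holds at $i$.*

**Implications for discrete representations.** Under minimality, the unordered list of cell probabilities determines the number of factors and their cardinalities. It also determines the complex or the Markov equivalence class. In the network $1\to3\leftarrow2$, factors 1 and 2 are identified and factor 3 is not.

## 5 Applications

**The suggested group.** Let $C$ be generated by the factor permutations in $G$ and by the group $\bigcap_{F\text{ facet}}\{g:gA_F=A_F\}$. The latter is the wreath product of Sei et al. (2009).

**Corollary 5.1.** *Let $\Delta$ be reduced, with at most one binary factor. Then $G\ne C$ if and only if some nontrivial factor permutation in $G$ fixes a factor that covers every factor it moves.*

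For example, take facets $\{1,3\}$ and $\{2,3\}$ with $q_1=q_2\ge3$. Transposing the single slice $x_3=0$ preserves conditional independence and lies outside $C$. If the facet tables have distinct sizes, $G$ contains no nontrivial factor permutation, and we recover the theorem of Sei et al.

**Orthogonal arrays.** Take $n$ factors with $s$ levels, and let $\Delta$ consist of all sets of size at most $t$, where $1\le t<n$. The linear relaxation for orthogonal arrays of strength $t$ is the nonnegative part of $c\mathbf 1+L(\Delta)^\perp$, with $c>0$. Its permutation symmetry group is therefore $G$.

**Corollary 5.2.** *This group is as follows.*

| Case | $G$ |
|---|---|
| $s\ge3$ | $S_s\wr S_n$ |
| $s=2$, $t\le n-2$, $t$ odd | $S_2\wr S_n$ |
| $s=2$, $t\le n-2$, $t$ even | $S_2^n\rtimes S_{n+1}$ |
| $s=2$, $t=n-1$ | $S_{2^{n-1}}\wr S_2$ |

The first three rows are the conjectures of Arquette & Bulutoglu (2016, §5). The last row is the exception, which they observed for $n=3$.

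**Ising models and marginal polytopes.** Let $\Delta$ consist of the vertices and edges of a graph with no single-edge component, together with $\varnothing$, and let all factors be binary. Then $\partial_j$ consists of the non-neighbors of $j$ and the edges avoiding $j$. So spin $i$ is identified exactly when, after deleting any $j\ne i$, its component contains a non-neighbor of $j$. This holds on cycles of length at least four. It fails on complete graphs with at least three vertices, although these satisfy sparse connectivity.

When every factor lies in a face, $L(\Delta)$ is the space of affine functions on the vertices of the marginal polytope. Theorem 4.1 thus classifies marginal polytopes up to affine equivalence and gives all their affine symmetries.

## 6 Conclusion

A reduced hierarchical model determines its interaction structure, and all remaining freedom in its coordinates comes from gates. The same holds for discrete Bayesian networks.

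**Limitations.** Theorem 4.4 concerns exact, positive and generic probabilities. We give no sample bound or efficient estimator. Structural zeros are not treated.

# Appendix

## A Proofs

### Proof for Theorem 4.1

All systems in this part are reduced. Given $U\subseteq V$, put $W=V\setminus U$ and write $x=(u,w)$. For $T\subseteq U$, let
$$\Delta^T=\{R\subseteq W:R\cup T\in\Delta\}.$$
These complexes decrease as $T$ grows, and
$$L(\Delta)=\bigoplus_{T\subseteq U}N_T\otimes L(\Delta^T).\tag{1}$$
The *fiber system* $\mathcal D_U=(\Delta_\alpha^T)_{\alpha,T}$ is again reduced. By (1), $k\in G(\mathcal D_U)$ implies $1\times k\in G(\mathcal D)$.

**Lemma A.1 (Scalar Actions).** *A permutation $m$ of $X$ acts on $N_R$ as the scalar $\epsilon=\pm1$ if and only if it leaves the nonbinary coordinates in $R$ unchanged and $m\chi_{R\cap V_2}=\epsilon\chi_{R\cap V_2}$. In that case the flip by $v(m)$, the binary part of $m(0)$, also acts on $N_R$ as $\epsilon$.*

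*Proof.* Evaluation at $x$ is represented on $N_R$ by $\bigotimes_{i\in R}(\delta_{x_i}-1/q_i)$. Nonzero pure tensors are proportional only if their factors are. The vectors $\delta_a-1/q$ are pairwise nonproportional for $q\ge3$ and opposite for $q=2$. This gives the equivalence. Evaluating at $0$ gives $\chi_{R\cap V_2}(v(m))=\epsilon$. ∎

**Lemma A.2 (Gate Test).** *Take $U=T$. Let $\gamma$ apply a permutation $k$ of $X_W$ on the slice $x_T=a$ and fix all other cells. Then $\gamma$ preserves $L(\Delta)$ if and only if $k$ preserves $L(\Delta^T)$ and fixes $N_R$ pointwise for all $R\in\Delta^\varnothing\setminus\Delta^T$.*

*Proof.* We have $\gamma f-f=\delta_a\otimes(k-1)f(a,\cdot)$. As $f$ ranges over $L(\Delta)$, the slice $f(a,\cdot)$ ranges over $L(\Delta^\varnothing)$. Since $\delta_a$ has a nonzero component in $N_T$, (1) shows that $\gamma$ preserves $L(\Delta)$ exactly when
$$(k-1)L(\Delta^\varnothing)\subseteq L(\Delta^T).$$
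The stated condition implies this inclusion. Conversely, the inclusion makes $k$ preserve both spaces. Hence $k$ preserves the orthogonal complement of the smaller space in the larger, and $k-1$ must vanish there. ∎

Lemmas A.1 and A.2 prove Theorem 4.1(c).

Two binary factors are *exchangeable* if their transposition preserves every $\Delta_\alpha$. A *class* is an equivalence class of this relation, or a single nonbinary factor. A *block* is a nonempty subset of a class. For a block $B$, put $P_t=\bigoplus_{S\subseteq B,\,|S|\le t}N_S$, with $P_{-1}=0$.

If $B$ has $b$ factors with $q$ levels each, then a nonzero element of $P_t$ has at least $q^{b-t}$ nonzero entries on $X_B$, for $0\le t\le b$. This is clear for $b=1$. For $q=2$ it is the standard support bound for multilinear polynomials of degree at most $t$.

**Lemma A.3 (Freezing Identified Blocks).** *Let $g:\mathcal D\to\mathcal D'$ be an isomorphism. Let $B_1,\dots,B_r$ be disjoint blocks with union $U$, and suppose $gA_{B_j}=A_{B'_j}$ for blocks $B'_j$ with union $U'$. Write $g(u,w)=(\sigma u,g_uw)$, where $\sigma$ acts block by block. Then $|B_j|=|B'_j|$. Moreover, for every bijection $\pi:U\to U'$ with $\pi B_j=B'_j$,*
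$$g_uL(\Delta_\alpha^T)=L(\Delta_\alpha'^{\,\pi T})\qquad\text{for all }u,\alpha,T.$$

*Proof.* By exchangeability, $\Delta_\alpha^T$ depends only on the sizes $|T\cap B_j|$. Fix positive integers $m=(m_1,\dots,m_r)$. Let $L_\alpha(u,m)$ be the span of the slices $f(u,\cdot)$, over all $f\in L(\Delta_\alpha)$ supported on some set
$$Y_1\times\dots\times Y_r\times X_W,\qquad Y_j\subseteq X_{B_j},\quad |Y_j|\le m_j .$$
If $B_j$ has $b$ factors with $q$ levels, let $t_j$ be the least $t\ge0$ with $q^{b-t}\le m_j$. We claim that
$$L_\alpha(u,m)=L(\Delta_\alpha^T)\quad\text{whenever }|T\cap B_j|=t_j\text{ for all }j.\tag{2}$$

For $\supseteq$, multiply an element of $L(\Delta^T_\alpha)$ by the indicator of $x_T=u_T$.

For $\subseteq$, the support bound shows that no nonzero element of $P_{t_j-1}$ is supported on $Y_j$. So some linear functional $\phi_j$ vanishes on $P_{t_j-1}$ and equals evaluation at $u_{B_j}$ on functions supported on $Y_j$. Apply $\phi_1\otimes\dots\otimes\phi_r\otimes\mathrm{id}$ to $f$. The result is $f(u,\cdot)$. In (1), the only summands $N_S\otimes L(\Delta^S_\alpha)$ that survive have $|S\cap B_j|\ge t_j$ for all $j$, and these map into $L(\Delta_\alpha^T)$. This proves (2).

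Since $\sigma$ acts block by block, $g_uL_\alpha(u,m)=L'_\alpha(\sigma u,m)$.

Suppose $|B_j|\ne|B'_j|$. The two blocks have equally many cells. So, after interchanging the systems if necessary, $B_j$ has $b\ge2$ binary factors and $B'_j$ is one factor with $2^b$ levels. Changing $m_j$ from $1$ to $2^{b-1}$ leaves the primed value of $t_j$ equal to $1$, while the unprimed value goes from $b$ to $1$. By (2), every face meeting $B_j$ can then be extended by all of $B_j$. This contradicts reducedness.

Hence corresponding blocks have the same sizes and levels, and (2) gives the conclusion. ∎

In particular, if $g\in G(\mathcal D)$ preserves each $A_{B_j}$, then $g_u\in G(\mathcal D_U)$ and $1\times g_u\in G(\mathcal D)$.

**Lemma A.4 (An Unchanged Coordinate).** *Suppose $g\in G$ leaves $x_j$ unchanged, with slice maps $g_a$ for $a\in X_j$. Then each $g_a$ lies in $G(\mathcal D_{\{j\}})$, and all the $g_a$ agree on $N_R$ for every $R\in\partial_j$.*

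*Proof.* The first claim is Lemma A.3. It implies that $g_a$ preserves $F_\alpha=\bigoplus_{R\in\partial_j\Delta_\alpha}N_R$, the orthogonal complement of $L(\Delta_\alpha^{\{j\}})$ in $L(\Delta_\alpha^\varnothing)$. For $f\in F_\alpha$, the function $g(1\otimes f)$ therefore lies in $L(\Delta_\alpha)\cap(A_{\{j\}}\otimes F_\alpha)=1\otimes F_\alpha$. So its slices $g_af$ are equal. ∎

**Lemma A.5 (Top-Level Identification).** *Each reduced system with $V\neq\varnothing$ has a nonempty set of top classes, unchanged by re-indexing its complexes. Every isomorphism induces a bijection $B\mapsto B'$ of top classes with $gA_B=A_{B'}$.*

*Proof.* **Step 1: an invariant operator.** Let $\Pi_\alpha$ be the matrix of the orthogonal projection onto $L(\Delta_\alpha)$. Define
$$Q(x,y)=|X|\sum_\alpha\Pi_\alpha(x,y)^2 .$$
An isomorphism conjugates $Q$ to $Q'$.

Let $\psi_a$, for $a\in X$, be the characters of the group $X$. For a family $\mathcal F$ of sets, put $\widehat{\mathcal F}=\{a:\operatorname{supp}a\in\mathcal F\}$. Then $\Pi_\alpha(x,y)=|X|^{-1}\sum_{a\in\widehat\Delta_\alpha}\psi_a(x-y)$. Squaring shows that $\psi_c$ is an eigenvector of $Q$ with eigenvalue $\sum_\alpha r_\alpha(c)$, where
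$$r_\alpha(c)=|\widehat\Delta_\alpha\cap(\widehat\Delta_\alpha+c)| .$$
Over $\mathbb C$, this number is the dimension of $L(\Delta_\alpha)\cap\psi_cL(\Delta_\alpha)$.

**Step 2: monotonicity.** Fix $\alpha$, $i$, and $c$ with $c_i=0$. Let $D_0$ be the section of $\widehat\Delta_\alpha$ at $a_i=0$. Let $D_1\subseteq D_0$ be its common section at every $a_i\neq0$. Write $[E,F]=|E\cap(F+c)|$. For $s\ne0$,
$$r_\alpha(c)=[D_0,D_0]+(q_i-1)[D_1,D_1],$$
$$r_\alpha(c+se_i)=[D_0,D_1]+[D_1,D_0]+(q_i-2)[D_1,D_1].$$
Since $D_0\setminus D_1=\widehat{\partial_i\Delta_\alpha}$, subtraction gives
$$r_\alpha(c)-r_\alpha(c+se_i)=\big[\widehat{\partial_i\Delta_\alpha},\,\widehat{\partial_i\Delta_\alpha}\big]\ge0.\tag{3}$$
Thus $Q$ acts on $N_S$ by a scalar $\lambda(S)$, and $\lambda$ is nonincreasing in $S$.

Let $\lambda^*=\max_i\lambda(\{i\})$. This is the largest eigenvalue of $Q$ on the complement of the constants. Hence $\Gamma=\{S:\lambda(S)\ge\lambda^*\}$ is a complex, and $gL(\Gamma)=L(\Gamma')$.

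**Step 3: the edges of $\Gamma$.** Apply (3) with $c=e_j$. The equality $\lambda(\{j\})=\lambda(\{i,j\})$ has the following meaning.

- If $q_j\ge3$, no member of $\partial_i$ contains $j$. That is, $i$ covers $j$.
- If $q_j=2$, then $S\cup\{j\}\in\Delta_\alpha$ implies $S\cup\{i\}\in\Delta_\alpha$, for all $\alpha$ and all $S$ avoiding $i$ and $j$.

An edge $\{i,j\}$ of $\Gamma$ satisfies this equality in both orders. If $q_j\ge3$, then $i$ covers $j$. Combined with the condition in the other order, this makes $j$ cover $i$ as well, contrary to reducedness. So edges join exchangeable binary factors.

Conversely, exchangeable factors satisfy $\lambda(\{i\})=\lambda(\{i,j\})=\lambda(\{j\})$. Therefore the components of $\Gamma$ are classes, and every pair inside a component is an edge. We call these components the top classes.

**Step 4: separating the classes.** Every function in $L(\Gamma')$ is a sum of functions of single top classes. If two summands are nonconstant, the sum takes at least three values. So a two-valued function in $L(\Gamma')$ depends on only one class.

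Let $B$ be a binary top class. For distinct $i,j\in B$, the functions $g\chi_{\{i\}}$, $g\chi_{\{j\}}$ and their product are two-valued elements of $L(\Gamma')$. They must all depend on the same class.

Let $B=\{i\}$ be nonbinary. The images of its level indicators are two-valued and have pairwise product zero. They too must depend on the same class.

Hence $gA_B\subseteq A_{B'}$ for some top class $B'$. The same argument for $g^{-1}$ gives equality and bijectivity. ∎

Call a nonempty family $Z$ of subsets of $V_2$ *invariant* if it is closed under symmetric difference $\triangle$ and $G$ preserves $\operatorname{span}\{\chi_z:z\in Z\}$.

**Lemma A.6 (Level-by-Level Straightening).** *In the setting of Lemma A.3, with $r=0$ allowed, there is a bijection $\pi:V\to V'$ that preserves numbers of levels and satisfies $\pi\Delta_\alpha=\Delta'_\alpha$ and $\pi B_j=B'_j$.*

*Suppose further that:*

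- *$X'=X$, and $\mathcal D'$ is a re-indexing of $\mathcal D$;*
- *the $B'_j$ are the $B_j$ in some order;*
- *$g\chi_z=\pm\chi_z$ for all $z$ in an invariant family $Z$.*

*Then $\pi$ can be chosen with $\pi z=z$ for all $z\in Z$.*

*Proof.* We induct on $|V|$. The case $V=\varnothing$ is trivial. If $r=0$, use the top classes as blocks. We may thus assume $U\ne\varnothing$.

Choose $\pi$ on $U$ with $\pi B_j=B'_j$. Under the further hypotheses, take it to be the identity on each block with $B'_j=B_j$. By Lemma A.3, $g_0$ is an isomorphism from $(\Delta_\alpha^T)$ to $(\Delta_\alpha'^{\,\pi T})$. Induction defines $\pi$ on $W$ and proves the first claim.

Under the further hypotheses, these two fiber systems are re-indexings of each other. The family $\{z\cap W:z\in Z\}$ is invariant for $\mathcal D_U$, because $1\times G(\mathcal D_U)\subseteq G$. Restricting $g\chi_z=\pm\chi_z$ to one fiber shows that $g_0$ fixes each $\chi_{z\cap W}$ up to sign. By induction, we can make $\pi$ fix every $z\cap W$.

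Let $k=\pi^{-1}g\in G$, which preserves each $A_{B_j}$. Fix $z\in Z$ and put $y=\pi^{-1}z$. Then $k\chi_z=\pm\chi_y$ and $y\cap W=z\cap W$.

Fix a block $B=B_j$ and put $d=(z\triangle y)\cap B$. Freezing the other blocks at $0$ gives a slice map $k'$ of $k$ on $X_{B\cup W}$. By Lemma A.3, $1\times k'\in G$, and by restriction
$$(1\times k')\chi_z=\pm\chi_{z\triangle d}.$$
Invariance gives $z\triangle d\in Z$, so $d\in Z$.

If $d\ne\varnothing$, the nonconstant function $g\chi_d=\pm\chi_d$ lies in both $A_{B_j}$ and $A_{B'_j}$. Then $B'_j=B_j$, so $\pi$ is the identity on $B$ and $d=\varnothing$, a contradiction. Hence $y=z$. ∎

The first claim, with $r=0$, proves Theorem 4.1(a). Part (b) is the case $E=0$ of the next lemma.

**Lemma A.7 (Generation by Gates).** *Let $E\subseteq\mathbb R^X$ be a $G$-invariant subspace, and let $K\le G$ be its pointwise stabilizer. Then $K$ equals the subgroup $K_0$ generated by the gates in $K$.*

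*Proof.* We induct on $|V|$. The case $V=\varnothing$ is trivial.

The group $G$ contains $\prod_i\mathrm{Sym}(X_i)$, under which the spaces $N_R$ are irreducible and pairwise nonisomorphic. So every $G$-invariant subspace is a sum of spaces $N_R$. Replace $E$ by the unital algebra it generates. This does not change $K$.

**Step 1: if $h\in K$ leaves a coordinate $x_j$ unchanged, then $h\in K_0$.** Let $H=G(\mathcal D_{\{j\}})$. The space $E'=\{f(a,\cdot):f\in E\}$ does not depend on $a\in X_j$. Both $E'$ and $F=\bigoplus_{R\in\partial_j}N_R$ are $H$-invariant.

Each slice map $h_a$ fixes $E'$ pointwise. By Lemma A.4 it lies in $H$, and $h_0^{-1}h_a$ fixes $E'+F$ pointwise. By induction, $h_0$ is a product of gates of $H$ that fix $E'$. Likewise $h_0^{-1}h_a$ is a product of gates of $H$ that fix $E'+F$.

Extend the former gates trivially to $X$, and give the latter the additional control $x_j=a$. By Lemma A.2, all the resulting gates lie in $K$. Multiplying them slice by slice gives $h$.

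**Step 2: reduction to one binary class.** If $E$ contains an $N_R$ with a nonbinary factor in $R$, Lemma A.1 and Step 1 finish the proof. Otherwise $E=\operatorname{span}\{\chi_z:z\in Z\}$ for an invariant family $Z$.

Let $\Phi$ be the group of flips. It normalizes $K$ and $K_0$, and $K\cap\Phi\subseteq K_0$. By Lemma A.1,
$$K\Phi=\{h\in G:h\chi_z=\pm\chi_z\text{ for all }z\in Z\}.$$
It suffices to show that each $h\in K\Phi$ lies in $K_0\Phi$. In doing so we may multiply $h$ by elements of $K_0\Phi$.

We are done as soon as $hA_{\{i\}}=A_{\{i\}}$ for some $i$. Indeed, compose $h$ with the flip by $v(h)$ and, if $i$ is nonbinary, with a permutation of its levels. This gives an element of $K$ that leaves $x_i$ unchanged, and Step 1 applies.

By Lemmas A.5 and A.6, after multiplying by a factor permutation in $K$, we have $hA_B=A_B$ for a top class $B$. We may assume that $B$ consists of $b\ge2$ binary factors. Take $U=B$ and write $h(u,w)=(\sigma u,h_uw)$.

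*It now suffices to make $\sigma$ a relabeling of $X_B$.* Lemma A.6, with the singletons of $B$ as blocks, then supplies a factor permutation in $K$ that reduces us to the previous case.

**Step 3: constraints on $\sigma$.** For $R\subseteq W$ in $\Delta_\alpha$, let $t_\alpha(R)$ be the largest size of a set $T\subseteq B$ with $R\cup T\in\Delta_\alpha$. Put $F_{\alpha,t}=\bigoplus_{t_\alpha(R)=t}N_R$. Then
$$L(\Delta_\alpha)=\bigoplus_tP_t\otimes F_{\alpha,t}.$$
By Lemma A.3, each $h_u$ preserves each $F_{\alpha,t}$. So $h$ preserves $P_t\otimes F_{\alpha,t}$ and commutes with the orthogonal projection onto it. Apply this commutation to $\delta_{u'}\otimes f$, with $f\in F_{\alpha,t}$, and evaluate at $\sigma u$. We obtain
$$\kappa_t(\sigma u+\sigma u')\,h_{u'}=\kappa_t(u+u')\,h_u\quad\text{on }F_{\alpha,t},\qquad\text{where }\kappa_t=\sum_{S\subseteq B,\,|S|\le t}\chi_S.\tag{4}$$
If $s_i=1$, the terms $S$ and $S\cup\{i\}$ cancel in $\kappa_t(s)$. This leaves
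$$\kappa_t(s)=\sum_{S\subseteq B\setminus\{i\},\,|S|=t}\chi_S(s)\qquad(0\le t\le b-1).\tag{5}$$

Given $u,u'$, put $s=u+u'+\sigma u+\sigma u'$ and $v=v(h_u^{-1}h_{u'})$. If $h\chi_z=\epsilon\chi_z$, then $h_u$ multiplies $\chi_{z\cap W}$ by $\epsilon\chi_{z\cap B}(u+\sigma u)$. So $h_u^{-1}h_{u'}$ multiplies it by $\chi_{z\cap B}(s)$. Lemma A.1 gives
$$\chi_z(s,v)=1\qquad\text{for all }z\in Z.\tag{6}$$

**Step 4: the case where some $F_{\alpha,t}$ with $1\le t\le b-2$ is nonzero.** Let $e_1,\dots,e_b$ be the unit vectors of $X_B$, and let $e_0$ be their sum. By (5),
$$\kappa_t(e_i)=\tbinom{b-1}{t}\quad(i\ge1),\qquad\kappa_t(e_0)=(-1)^t\tbinom{b-1}{t}.$$
At every other nonzero point, (5) has terms of both signs, so $|\kappa_t|$ is smaller.

The maps $h_u$ are orthogonal. By (4), $\sigma$ is therefore an automorphism of the graph on $X_B$ with steps $e_0,\dots,e_b$. Also by (4), it preserves the product of the values of $\kappa_t$ around each cycle.

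The only linear relation among $e_0,\dots,e_b$ is that their sum is zero. For $b\ge4$, every 4-cycle is thus a *parallelogram*, meaning that its opposite steps are equal. For $b=3$ we have $t=1$. The other 4-cycles then use each step once and have negative product, whereas parallelograms have positive product.

In both cases $\sigma$ preserves parallelograms, so $\sigma(u+e_i)+\sigma u$ does not depend on $u$. Hence $\sigma$ is affine, and its linear part permutes $e_0,\dots,e_b$. If it fixes $e_0$, then $\sigma$ is a relabeling.

Otherwise the linear part maps some $e_i$, $i\ge1$, to $e_0$. Take $u'=u+e_i$, so that $s=e_0+e_i$. By (4), (5) and Lemma A.1, the flip by $v$ acts as $(-1)^{t'}$ on $F_{\beta,t'}$, for every $\beta$ and every $t'\le b-1$.

Let $\gamma$ flip by $(s,v)$ on the slice $x_i=1$. Every member of $\partial_i\Delta_\beta$ has the form $S\cup R$, where $S\subseteq B\setminus\{i\}$, $R\subseteq W$ and $|S|=t_\beta(R)$. The flip acts on $N_{S\cup R}$ as $(-1)^{|S|+t_\beta(R)}=1$. So $\gamma\in G$ by Lemma A.2, and $\gamma\in K$ by (6).

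On $X_B$, the gate $\gamma$ is the linear map that exchanges $e_0$ and $e_i$ and fixes the other $e_j$. Thus $h\gamma$ induces a relabeling of $X_B$.

**Step 5: the case where every $t_\alpha(R)$ lies in $\{0,b-1,b\}$.** For distinct $i,j\in B$, consider the gates with control set $T=B\setminus\{i,j\}$ that swap $i$ and $j$, and optionally also flip both. Call them *swap gates*.

Swap gates lie in $G$ by Lemma A.2. Indeed, a face disjoint from $T$ that contains exactly one of $i,j$ can be extended by $T$. If it contains both or neither, the relabeling acts trivially on its interaction space.

On $X_B$, the swap gates are the transpositions of points at Hamming distance two. They therefore generate all permutations of $X_B$ that fix $\chi_B$.

*Suppose some $z\in Z$ has $\varnothing\ne z\cap B\ne B$.* Since $Z$ is preserved by permutations of $B$, it contains every pair in $B$.

If $b=2$, then $\sigma$ fixes $\chi_B$ up to sign, so it is a relabeling.

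If $b\ge3$, choose a swap gate transposing two points $u,u'$ at which some pair character $\chi_{\{i,j\}}$ differs. Invariance of $E$ gives $\delta_u-\delta_{u'}\in E$. Adding the square of this function gives $\delta_u\in E$, and translating gives $A_B\subseteq E$. So $\sigma$ fixes each $\chi_{\{i\}}$, $i\in B$, up to sign, and it is a flip.

*Suppose instead that $z\cap B\in\{\varnothing,B\}$ for all $z\in Z$.* Then the swap gates lie in $K$. If $\sigma$ fixes $\chi_B$ up to sign, swap gates and a flip reduce it to the identity.

Otherwise choose $u,u'$ with $\chi_B(s)=-1$. By (5), $\kappa_0=1$, and $\kappa_{b-1}=-\chi_B$ away from $0$. By (4) and Lemma A.1, the flip by $v$ acts as $1$ on each $F_{\alpha,0}$ and as $-1$ on each $F_{\alpha,b-1}$.

For $i\in B$, consider any gate with control set $B\setminus\{i\}$ that flips by $(e_i,v)$. The faces to be tested in Lemma A.2 are the sets $R$ with $t_\alpha(R)=0$ and the sets $R\cup\{i\}$ with $t_\alpha(R)=b-1$. The flip acts as $1$ in both cases. Moreover $\chi_z(e_i,v)=\chi_z(s,v)=1$ for $z\in Z$, by (6). So these gates lie in $K$.

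They induce the transpositions along all edges of the cube $X_B$, which generate $\mathrm{Sym}(X_B)$. We can therefore reduce $\sigma$ to the identity. ∎

This completes the proof of Theorem 4.1.

### Proof for Theorem 4.4

**Lemma A.8 (Networks as Systems).** *A bijection $g$ maps one Bayesian network model onto another if and only if it is an isomorphism of their systems.*

*Proof.* **Step 1: the system determines the model.** Each vertex added to $\Delta_k$ is attached to an existing face. So $\Delta_k$ is the clique complex of a chordal graph in which $U_{k-1}$ is a clique. The parents of each new vertex are its earlier neighbors. We claim that
$$M=\{p>0:\ \log p(x_{U_k})\in L(\Delta_k)\text{ for all }k\}.\tag{7}$$

The inclusion $\subseteq$ follows from the factorization of $p$. Conversely, the last vertex $i$ added to $\Delta_k$ occurs only in faces contained in $\mathrm{fam}(i)$. Its conditional law given the rest of $U_k$ therefore depends only on $x_{\mathrm{pa}(i)}$. Summing out $x_i$ leaves a law in the model of the smaller complex, because $\mathrm{pa}(i)$ is a face. Repeating this gives (7).

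An isomorphism of systems maps $A_{U_k}$, the algebra generated by $L(\Delta_k)$, to $A_{U'_k}$. So it respects the marginals in (7) and maps $M$ onto $M'$.

**Step 2: the model determines the system.** Let $\mathcal T_p$ be the tangent space of $\log M$ at $\log p$. For a set $U$ closed under taking parents, define
$$\Theta(U)=\bigcap_{p\in M}(\mathcal T_p+A_U).$$
We show that $\Theta(U)=L(\Delta)$, where $\Delta$ is the complex built from $U$ as in Section 3.

Order the vertices topologically, with $U$ first. The space $\mathcal T_p$ is spanned by the functions in $A_{\mathrm{fam}(i)}$ with conditional mean zero given $x_{\mathrm{pa}(i)}$. Hence $f\in\mathcal T_p+A_U$ exactly when
$$\mathbb E_p[f\mid x_{\le i}]-\mathbb E_p[f\mid x_{<i}]\in A_{\mathrm{fam}(i)}\quad\text{for all }i\notin U.$$

Induct on $|V\setminus U|$. The case $V=U$ is clear. Delete the last vertex $n$, and let $\Delta^-$ be the complex of the smaller DAG. Write $\mathbb E_c$ for averaging over $x_n$ with a positive conditional law $c(x_n\mid x_{\mathrm{pa}(n)})$. By induction, $f\in\Theta(U)$ exactly when
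$$f-\mathbb E_cf\in A_{\mathrm{fam}(n)}\quad\text{and}\quad\mathbb E_cf\in L(\Delta^-)\qquad\text{for every }c.$$
Taking $c$ uniform gives $f=f_0+f_1$, where $f_0\in L(\Delta^-)$ and $f_1\in A_{\mathrm{fam}(n)}$ sums to zero over $x_n$. The remaining condition is that $\mathbb E_cf_1\in L(\Delta^-)$ for all $c$.

If $\mathrm{pa}(n)\in\Delta^-$, this condition always holds. If not, it forces $f_1=0$. Indeed, if $f_1\ne0$, we can perturb the uniform $c$ at one parent configuration $a$ so that $\mathbb E_cf_1$ is a nonzero multiple of $\delta_a$. That function has a nonzero component in $N_{\mathrm{pa}(n)}$. Thus $\Theta(U)=L(\Delta)$.

Now suppose $gM=M'$. Then $g\mathcal T_p=\mathcal T'_{gp}$. Induction on $k$ gives $gL(\Delta_k)=L(\Delta'_k)$ and $gA_{U_k}=A_{U'_k}$. In particular, the two systems have the same length. ∎

**Lemma A.9 (Covering and Surrounding).** *In the system of a Bayesian network, $j$ covers $i$ if and only if $j$ is a surrounding parent of $i$ in some Markov equivalent DAG.*

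*Proof.* By Lemma A.8, equivalent DAGs have the same system. If $j$ is a surrounding parent of $i$, then every family and every $U_k$ containing $i$ contains $j$. So $j$ covers $i$.

Conversely, let $j$ cover $i$, where $i\in U_k\setminus U_{k-1}$. Then $\{i,j\}\in\Delta_k$. We use the following theorem of Tarjan & Yannakakis (1984). If a chordal graph is ordered by always choosing a vertex with the most neighbors already chosen, then the earlier neighbors of each vertex form a clique.

For the graph of $\Delta_k$, such an order can begin with the clique $U_{k-1}$. Every neighbor of $i$ other than $j$ is adjacent to $j$, so ties can be broken to put $j$ before $i$. Give each vertex of $U_k\setminus U_{k-1}$ its earlier neighbors as parents. By the proof of (7), the model is unchanged.

Now $j\in\mathrm{pa}(i)$. Let $c\in U_m\setminus U_{m-1}$ be a child of $i$. Then $\{i,c\}\in\Delta_m$, so $\{j,c\}\in\Delta_m$. Since $j$ precedes $c$, it is a parent of $c$. ∎

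*Proof of Theorem 4.4.* Models of either kind are connected, closed analytic submanifolds of the open simplex, cut out by analytic equations. There are finitely many pairs $(g,M')$ up to the names of factors, because $|X'|=|X|$.

If $gM\not\subseteq M'$, then $\{p\in M:gp\in M'\}$ is a proper analytic subset of $M$ and has measure zero. Discard these finitely many sets. Every competitor then satisfies $gM\subseteq M'$. The dimension bound makes $gM$ open and closed in $M'$, so $gM=M'$.

Thus the competitors are exactly the isomorphisms of systems. This is immediate for hierarchical models and is Lemma A.8 for networks. Theorem 4.1(a) now proves (a). It also shows that $i$ is identified exactly when every $g\in G$ maps $A_{\{i\}}$ to some $A_{\{i'\}}$.

Let $I$ be the set of factors satisfying Condition 4.3. Relabelings in $G$ permute $I$. Consider a gate in $G$ with a control $j$. It is the identity on some slice of $x_j$. By Lemma A.4, it fixes $N_R$ pointwise for all $R\in\partial_j$. By Lemma A.1, it leaves every coordinate in $I$ unchanged. Theorem 4.1(b) now shows that every $i\in I$ is identified.

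Conversely, suppose the condition at $i$ fails for some $j$.

- If $q_i\ge3$, transpose two levels of $i$ on the slice $x_j=0$.
- If $q_i=2$, linear algebra over $\mathbb F_2$ gives a vector $v$ supported on $V_2\setminus\{j\}$ with $v_i=1$ and $\chi_{R\cap V_2}(v)=1$ for all $R\in\partial_j$. Flip by $v$ on the slice $x_j=0$.

By Lemma A.2, either gate lies in $G$. It maps some function of $x_i$ to a function depending on both $x_i$ and $x_j$. So $i$ is not identified. ∎

### Proofs for Section 5

*Proof of Corollary 5.1.* Suppose $\rho\in G$ is a nontrivial factor permutation that fixes $j$, and that $j$ covers every factor moved by $\rho$. The gate $\gamma=(\{j\},0,\rho)$ lies in $G$ by Theorem 4.1(c).

Since $\Delta$ is reduced, $\rho$ moves some facet $F$. The functions in $\gamma A_F$ together depend on every factor of $F\cup\rho F$, which is not a face. Elements of $C$ permute the facet algebras, so $\gamma\notin C$.

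Conversely, suppose there is no such pair $(\rho,j)$. Let $(T,a,h)\in G$ be a gate with $T\ne\varnothing$. There is at most one binary factor, so Lemmas A.4 and A.1 show that every coordinate it changes is covered by every $j\in T$.

By Lemma A.3, $1\times h\in G$. Its factor permutation is therefore trivial, by our assumption. Any facet containing a changed coordinate contains $T$, so the gate preserves every $A_F$. Gates in $G$ with $T=\varnothing$ also lie in $C$. Theorem 4.1(b) gives $G=C$. ∎

*Proof of Corollary 5.2.* Here $\partial_j$ consists of the $t$-subsets of $V\setminus\{j\}$, so the system is reduced. All relabelings lie in $G$.

If $s\ge3$, Condition 4.3 holds at every factor. It also holds if $s=2$ and $t\le n-2$ is odd, because the $t$-subsets then generate all subsets of $V\setminus\{j\}$ under $\triangle$. In both cases the proof of Theorem 4.4 shows that every gate in $G$ with a control is trivial. So $G$ is the group of relabelings.

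Let $s=2$, with $t\le n-2$ even. The $t$-subsets generate the even subsets of $V\setminus\{j\}$. At each cell, a gate in $G$ controlled by $j$ must then change either all or none of the other coordinates. So a nontrivial such gate has no second control. Since $n-1\ge3$, its relabeling must be the flip of all the other factors. This gate passes the test in Theorem 4.1(c). Together with the relabelings, these gates generate the affine maps whose linear parts permute $e_1,\dots,e_n$ and $\sum_ie_i$. That group is $S_2^n\rtimes S_{n+1}$.

Finally, let $s=2$ and $t=n-1$. Then $L(\Delta)=\chi_V^\perp$, so $G$ is the stabilizer of the partition into even and odd cells. ∎
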